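# Learning Dynamics Beyond Capacity: The Cost of Noisy Actions and Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent explores an unknown automaton with $n$ states. It has no reset, landmarks or distinguishing sequence, and both its actions and its observations are corrupted at a constant rate. We ask how long it must explore a random permutation automaton with $l$ output labels. Let $\alpha\ge1$ be the least order at which the Rényi entropies of the two errors sum to at most $\ln l$. We prove that, when $\alpha\le2$, exact identification takes $n^{\alpha+o(1)}$ steps. A random walk achieves this exponent, and no adaptive strategy improves it. When $\alpha>2$, at least $n^{2-o(1)}$ steps are necessary and polynomially many suffice. When the Shannon entropies sum to less than $\ln l$, an approximate model can be learned in $O(n\ln n)$ steps, a constant multiple of its description length.

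## 1 Introduction

An agent that moves unreliably needs a map to tell where it is, and needs to know where it is to draw a map. Basye, Dean and Kaelbling [1995] broke this circle in three settings: exact movement, perfectly recognized landmarks, and a different label at every state. They left open how to cope with both kinds of error when there is no such ground truth. Their stated long-term goal was to learn an approximate model in time proportional to its size.

We determine what the two errors cost in a typical environment. Let $\psi$ and $\phi$ be the distributions of the action error and the observation error, let $l$ be the number of labels, and let $H_p(\psi)=(1-p)^{-1}\ln\sum_e\psi(e)^p$ be Rényi entropy. Put

$$\alpha=\inf\{p>1:\ H_p(\psi)+H_p(\phi)<\ln l\}.$$

Our main result (Theorems 1 and 3) is that $n^{\alpha+o(1)}$ steps suffice to identify a random permutation automaton, and that every agent needs $n^{\min(\alpha,2)-o(1)}$.

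The exponent has a simple origin. Once the entropy of the action error exceeds the capacity of the sensor, even an agent holding the map is usually lost. It finds itself only during lucky streaks of unusually low noise. A streak ends at a given state about once in $n^\alpha$ steps. We show that an agent without the map can exploit these streaks, and that for $\alpha\le2$ it can do nothing better.

We also give a polynomial-time algorithm for every noise level (Theorem 2), and meet the goal of proportional exploration time below capacity (Theorem 4). The noise distributions are assumed known. Our optimal bounds count steps in the environment, and the procedure attaining them uses exhaustive search.

## 2 Modeling Typical Environments

We study automata in which each action permutes the states. A random walk in such an automaton has a uniform stationary distribution, the property for which Basye *et al.* use reversibility.

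Some further restriction is necessary. Take states $(i,s)\in\mathbb Z_N\times\mathbb Z_2$ and a parameter $\tau\in\mathbb Z_2$. Action $b\in\mathbb Z_2$ increments $i$ and adds $b$ to $s$; it also adds $\tau$ to $s$ when $i$ returns to zero. State $(0,1)$ has label 1 and all others have label 0. The two values of $\tau$ give nonisomorphic, strongly connected automata, and $0^{2N}10^{2N}$ is a distinguishing sequence for both.

Suppose each action is executed correctly with probability $\theta\in(\frac12,1)$, and tell the agent its state whenever $i=0$. The parity of the errors in one lap has bias $(2\theta-1)^N$. The outcome of a lap therefore depends on $\tau$ by at most this amount in total variation, and finding $\tau$ takes exponentially many steps.

Thus the second open question of Basye *et al.*, whether a given distinguishing sequence makes identification easy under both errors, has a negative answer in the worst case. We ask instead what happens for almost all permutation automata.

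## 3 Formal Model

An *environment* $G$ has $n$ states, action set $\mathbb Z_k$ and label set $\mathbb Z_l$, where $k,l\ge2$ are fixed. Action $b$ is a permutation $q\mapsto qb$, and state $q$ has label $\ell(q)$. The transitions are the edges of the *graph* of $G$. In a *random environment* the permutations and labels are uniform and independent. We write w.h.p. for "with probability tending to one as $n\to\infty$."

Two environments are *within $D$* of each other if some bijection preserves the labels and outgoing transitions of all but $D$ states. To *identify* $G$ is to return an isomorphic environment.

The agent starts in a uniformly random state $X_0$. At time $t$ it issues a command $c_t$, executes $b_t=c_t+e_t$, moves to $X_t=X_{t-1}b_t$, and observes $y_t=\ell(X_t)+e'_t$. The errors $e_t\sim\psi$ and $e'_t\sim\phi$ are independent. We assume that

- $\psi$ and $\phi$ are fixed and strictly positive, and the agent knows them and $n$;
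- zero is the unique most likely value of each;
- the matrices $(\psi(b-c))$ and $(\phi(y-a))$ are invertible.

The last two conditions hold whenever correct actions and correct observations have probability above $\frac12$.

A *record* $o$ is a sequence of pairs $(c_t,y_t)$. A *path* $\gamma$ is a start state $x_0$ with actions $b_1,\dots,b_m$, and its *word* is the sequence of pairs $(b_t,\ell(x_t))$. Its *weight* for $o$ is

$$w(\gamma)=\prod_{t=1}^m\psi(b_t-c_t)\cdot l\phi(y_t-\ell(x_t)).$$

We call the two factors at each step the *action factor* and the *label factor*. Given $x_0$ and a deterministic strategy consistent with $o$, the probability of $\gamma$ and $o$ is $l^{-m}w(\gamma)$.

Put $\xi_t=\ln(l\psi(e_t)\phi(e'_t))$ and $S(I)=\sum_{t\in I}\xi_t$. The true path has weight $e^{S[1,m]}$. Define

$$\lambda(p)=\mathbb E\,e^{(p-1)\xi_t}=l^{p-1}\sum_e\psi(e)^p\sum_{e'}\phi(e')^p .$$

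Then $\alpha=\inf\{p>1:\lambda(p)>1\}$, which may be infinite. Let $H$ be the Shannon entropy of $\psi$, and let $C$, the capacity of the sensor, be $\ln l$ minus the Shannon entropy of $\phi$. The function $\ln\lambda$ is strictly convex, with value zero and slope $C-H$ at $p=1$. Hence $\alpha=1$ exactly when $H\le C$.

We often expose the graph one edge at a time, forward or backward. A *collision* occurs when a newly exposed edge leads to a state already seen. With $N\le n/2$ states seen, its probability is at most $2N/n$. A state has a *forward tree* of depth $r$ if distinct action sequences of length at most $r$ take it to distinct states. Backward trees are defined likewise.

Let $\Pi$ be the transition matrix of a uniformly random action, and put $m_0=\lfloor\sqrt{\ln n}\rfloor$.

**Lemma 1** *There are constants $h,c$ such that the following hold w.h.p.*

*(a) $\Pi^h$ has Euclidean operator norm at most $\frac12$ on vectors of sum zero. The same holds for the action on ordered pairs of distinct states.*

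*(b) Every forward or backward breadth-first search to depth $m_0$ meets at most one collision.*

*(c) Every set of $u\le ne^{-cm_0}$ states spans at most $(1+\frac1{2m_0})u$ edges.*

*Proof.* Bordenave and Collins [2019, Theorems 3 and 5] show that, on both spaces in (a), the norm of any fixed polynomial in the random permutations converges in probability to its norm in the regular representation of the free group. For $\Pi^h$ that norm is at most $(h+1)k^{-h/2}$ [Haagerup, 1979].

A search in (b) exposes $n^{o(1)}$ edges, so two collisions have probability $n^{-2+o(1)}$.

For (c), let $f$ be the least integer above the stated bound, so that $f-u\ge\frac12+\frac u{4m_0}$. The expected number of violating sets of size $u$ is at most $\binom nu2^{ku}(u/n)^f$. For large $c$ this is at most $2^{-u}\sqrt{u/n}$. Sum over $u$. ∎

We record two consequences. First, by (a), a walk started uniformly in a set $A$ containing at most half the states is outside $A$ after $h$ steps with probability at least $\frac14$. So $\Omega(|A|)$ edges leave $A$. We call this *expansion*. It also holds for pairs.

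Second, call the tree path from the root of a forward search to the tail of its collision edge, if there is one, the *spine*. Each spine state has at most one edge into the spine. A state off the spine that is reached in $i$ steps has a forward tree of depth $m_0-i$. In particular, every state has a successor with a forward tree of depth $m_0-1$. Symmetrically, it has a predecessor with such a backward tree.

## 4 Earlier Theoretical Results

Rivest and Schapire [1994] learn permutation automata without noise. Dean *et al.* [1995] and Ron and Rubinfeld [1997] allow noisy observations but require exact movement. The study of typical automata through signatures goes back to Trakhtenbrot and Barzdin [1973] and Freund *et al.* [1997]. Cheng [2026] learns random automata in polynomial time from one label per word. In all these results the learner knows which actions were executed.

With noisy actions the problem becomes one of learning a controlled hidden Markov model. Polynomial bounds are known under rank or observability conditions [Hsu *et al.*, 2012; Liu *et al.*, 2022], and Lázaro-Gredilla *et al.* [2023] study exploration experimentally. The closest learning results are those of Sharan *et al.* [2017]. They learn sparse, well-conditioned models with random outputs and few short cycles in polynomial time, and show that dense random models need superpolynomially many samples. Theorem 2 is in the same spirit. To our knowledge, the optimal exponent has not been determined in these settings.

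For tracking a walk on a known tree, a phase transition was found by Kim and Lamacraft [2024] and Gerbino *et al.* [2025]. The inequality $\lambda(p)<1$ is the moment condition for random cascades of Kahane and Peyrière [1976]. In our problem the graph is finite and unknown, its labels are met repeatedly, and the agent may steer.

Our proofs borrow Cramér's exponential tilting, Assouad's method of changing one coordinate, the path decomposition behind Haagerup's [1979] inequality, and the splitting technique of Nummelin [1978]. The use of expansion to turn an almost invariant relation into a bijection is in the spirit of Kun and Thom [2019].

## 5 Theoretical Results for Stochastic Actions and Observations

### 5.1 Identification by Random Exploration

#### 5.1.1 Structural and Interaction Properties

The *$d$-signature* of $q$ lists $\ell(qa)$ for all action sequences $a$ of length at most $d$. Put $R=\lceil\log_k(6\log_2n)\rceil+1$. An environment is *separated* if its $R$-signatures are distinct.

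**Lemma 2** *A random environment is separated w.h.p.*

*Proof.* Fix a graph satisfying Lemma 1 and states $q\ne q'$. Choose $b$ so that $qb$ has a forward tree of depth $R-1$. The states $qba$ with $|a|=R-1$ are distinct, and $qba\ne q'ba$. The equations $\ell(qba)=\ell(q'ba)$ therefore include at least $k^{R-1}/2$ independent ones. They all hold with probability at most $n^{-3}$. ∎

For separated $G$ and $G'$, let $D(G')$ count the states of $G$ whose $(R+1)$-signatures do not occur in $G'$. Match states with equal $R$-signatures and extend to a bijection. This shows that $G'$ is within $D(G')$ of $G$. So at most $(ln^{k+1})^D$ isomorphism classes have $D(G')=D$, and only the class of $G$ has $D=0$.

In this subsection the commands are uniformly random. The actions are then uniform and independent of the errors. Write $P_G$ for the law of a record of length $m$ from a uniform start.

#### 5.1.2 Algorithms

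**Procedure** FIT$(m,N)$

1. Issue uniformly random commands and save $N$ records of length $m$. Between records, discard $O(\ln n)$ steps.
2. Return a separated environment $G'$ maximizing $\prod_oP_{G'}(o)$ over the saved records.

For polynomial $N$, Lemma 1(a) lets us choose the gaps so that the records are within $o(1)$ of independent samples in total variation. We treat them as independent.

The second procedure takes more steps but avoids the search.

**Procedure** COUNT$(j,d_0)$

1. Put $d=d_0+R+1$ and estimate $P_G$ for length $j+d$.
2. Invert the noise matrices at each position and round, obtaining the number of paths that carry each word.
3. For each word of length $j$ carried by exactly one path, read the $d$-signature of its last state from the extensions of the word.
4. Collect the $(R+1)$-signatures found $d_0$ steps beyond these states, and assemble the environment they describe.

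#### 5.1.3 Analysis

We first bound the weight of the paths that compete with the true one. For this purpose a step may be declared *clean* or *blank*. At a clean step $\psi$ and $\phi$ are replaced by point masses at zero, and at a blank step by uniform distributions. Weights and $\xi_t$ change accordingly.

An error sequence is *$\beta$-steady* if $S(I)\ge-\beta\ln n$ for every interval $I$. A *trial at $q$* consists of a path $X_0,\dots,X_m=q$ with uniform actions, an independent error sequence, and the resulting record. Given $\delta>0$, the trial *succeeds* if, for all $0\le t_0\le t\le m$, the paths of length $t$ that differ from $X$ at every time in $(t_0,t]$ have total weight at most

$$n^\delta\bigl(n+e^{S[1,t_0]}\bigr).\tag{1}$$

A state of a fixed environment is *good* if a trial there succeeds with probability at least $\frac12$.

**Lemma 3** *For all $K,\delta>0$ there are $\beta\in(0,\frac12]$ and $d_0\ge1$ with the following properties. Let $m\le K\ln n$, fix the clean and blank steps, and fix a distribution on $\beta$-steady errors. In a random environment,*

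*(i) a trial at a given state fails with probability at most $n^{-\beta/2}$ for large $n$;*

*(ii) w.h.p. every state can be reached in exactly $d_0$ steps from a good state.*

*Proof.* Put $g=\lfloor\frac16\log_kn\rfloor$. Consider a constant number $r$ of trials, and let $F$ be the set of states on their paths. Call the trials *scattered* if these $r(m+1)$ states are distinct and every path of at most $g$ edges from $F$ to $F$ uses only trial edges.

*Scattered trials rarely all fail.* Fix the graph, $r$ scattered paths and their errors, leaving the labels random. For the record of one trial $X$, consider the following $O(m^3)$ quantities, indexed by times and by $z\in F$.

1. The total weight of paths of length $t$ that avoid $F$.
2. The total weight, over steps $t_1,\dots,t_2$, of paths that leave $z$ at step $t_1$ and stay outside $F$.
3. The total weight of paths that first enter $F$ at time $t$, at $z$, omitting the last label factor.
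4. The product of the label factors at times $t_1,\dots,t_2$ for a path that is at $z\ne X_{t_1}$ at time $t_1$ and then follows trial edges.

Condition on all labels off $X$. The observations are now independent and uniform. So quantities of the first kind have mean at most $n$, and those of the second and third kinds have mean at most 1. For the third kind we use that each action sequence determines one path ending at $z$.

Those of the fourth kind have mean 1. This is immediate if $z$ is on another trial. If the path follows $X$ with a shift $s\ne0$, the pairs $\{t,t+s\}$ form a forest, so the differences $\ell(X_t)-\ell(X_{t+s})$ are independent and uniform.

Call the trial *spoiled* if some quantity exceeds $n^\beta$ times the stated bound on its mean. Each quantity involves the labels of at most one other trial. If all trials are spoiled, choose an offending quantity for each. A digraph of outdegree at most one is 3-colorable, so some $\lceil r/3\rceil$ of these quantities involve none of each other's trials. They are independent given the remaining labels. By Markov's inequality and a union bound, all trials are spoiled with probability at most $n^{-\beta\lceil r/3\rceil+o(1)}$.

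We check that an unspoiled trial succeeds. Paths avoiding $F$ contribute at most $n^{1+\beta}$. Cut any other path into maximal runs inside and outside $F$. By scattering there are at most $2m/g+3\le J$ runs, for a constant $J$, and inside runs follow trial edges. Fix the cut times and the first state of each inside run; there are $n^{o(1)}$ choices.

Summing over an outside run contributes at most $n^\beta$, and summing the action factor for an entry into $F$ contributes at most 1. An inside run contributes at most $n^\beta$ unless it coincides with $X$ on an interval $I$, in which case it contributes $O(e^{S(I)})$. For the paths in (1), these intervals end by time $t_0$. By steadiness their values $S(I)$ sum to at most $S[1,t_0]+(J+1)\beta\ln n$. So (1) holds if $\beta\le\delta/(2J+2)$.

*Random trials are scattered.* For (i), expose the trial path backward and then search forward to depth $g$ from each of its states. At most $n^{1/5}$ edges are exposed. With probability $1-O(n^{-3/5})$ there is no collision, and the trial is scattered. This proves (i).

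For (ii), choose $r=k^{d_0-1}$ with $\beta(r-1)/3>2$. Condition on a given state having a backward tree of depth $d_0-1$, and run independent trials at its $r$ leaves. Expose their paths backward in turn, discarding a path at its first collision. Then search forward to depth $g$ from the remaining paths, discarding any path on which a collision lands. The surviving paths are disjoint, and the only exposed edges entering them are trial edges. They are therefore scattered.

Two collisions have probability $O(n^{-6/5})$, so otherwise at least $r-1$ trials survive. Hence all $r$ trials fail with probability $o(1/n)$. In an environment where no leaf is good, they all fail with probability at least $2^{-r}$. So the probability that no leaf is good is $o(1/n)$. Take a union bound over states, and recall that every state has a predecessor with the required tree. ∎

The next lemma shows that each missing signature leaves a trace of size nearly $n^{-\alpha}$.

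**Lemma 4** *Let $\alpha<\infty$ and $\epsilon>0$. There is $m=O(\ln n)$ such that w.h.p. every separated $G'$ satisfies*

$$\sum_o\Bigl(\sqrt{P_G(o)}-\sqrt{P_{G'}(o)}\Bigr)^2\ge D(G')\,n^{-\alpha-\epsilon}.$$

*Proof.* Put $p=\alpha+\epsilon/2$ and let $\delta$ be small. Tilt the error distribution by $e^{(p-1)\xi}/\lambda(p)$. Since $\lambda(p)>1$, convexity shows that $\xi$ has a positive tilted mean $v$. Let $m_1=\lceil(1+\delta)\ln n/v\rceil$ and $j=\lceil2\delta\log_ln\rceil$. Take $\beta,d_0$ from Lemma 3 for length $m_1+j$.

Call $m_1$ errors *lucky* if they are $\beta$-steady and

$$\ln n\le S[1,m_1]\le(1+2\delta)\ln n.$$

Their tilted probability tends to one by the law of large numbers. Their true probability is thus at least $\frac12n^{-(p-1)(1+2\delta)}$.

Apply Lemma 3 to errors conditioned to be lucky, followed by $j$ clean steps. Write the record as $(u,z)$, with $z$ the clean part. For a successful trial at $q$, taking $t_0=t=m_1$ in (1) shows that the true prefix has posterior probability at least $n^{-\delta}/2$ given $u$. Hence

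$$\Pr(u,z)\ge\tfrac12n^{-\delta}k^{-j}\Pr(u).\tag{2}$$

Any path of positive weight shares the last $j$ actions of the true path. If it does not end at $q$, it differs from the true path throughout those steps. The true weight is at least $n^{2\delta}e^{S[1,m_1]}$, so (1) also gives

$$\Pr(X_{m_1+j}\ne q\mid u,z)\le2n^{-\delta}.\tag{3}$$

Call $(u,z)$ a *certificate* for $q$ if (2) and (3) hold. Different states have different certificates. Those of a good state have total probability at least $\frac1{4n}n^{-(p-1)(1+2\delta)}=n^{-p-O(\delta)}$.

Put $d=d_0+R+1$ and $m=m_1+j+d$. By Lemma 3(ii), at least $D(G')/k^{d_0}$ good states lie $d_0$ steps before a state whose signature is missing from $G'$. Such a state $q$ is distinguished from each state of $G'$ by some nonempty sequence of at most $d$ actions.

Fix a certificate $(u,z)$ for $q$, of probability $f$, and append $d$ more clean steps $z'$. Let $\Delta(u,z)$ be the sum over $z'$ of the absolute differences between the probabilities of $(u,z,z')$ in $G$ and $G'$. Given $(u,z)$, the word $z'$ contradicts the signature of $q$ with probability at least $k^{-d}$ in $G'$ and at most $2n^{-\delta}$ in $G$. Therefore

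$$k^{-d}(f-\Delta)\le2n^{-\delta}f+\Delta .$$

Since $k^d=O(\ln n)$, this gives $\Delta\ge k^{-d}f/4$.

Now restore the noise in the last $j+d$ steps. Let $V(u)$ be the sum of $|P_G(o)-P_{G'}(o)|$ over records beginning with $u$. The noise matrices are invertible, so for a constant $\kappa$,

$$V(u)\ge\kappa^{-j-d}\sum_z\Delta(u,z).\tag{4}$$

If $u$ begins one of our certificates, (2) and (4) give $V(u)\ge\rho P_G(u)$, with $\rho=n^{-O(\delta)}\le1$. By Cauchy–Schwarz, records beginning with $u$ contribute at least

$$\frac{V(u)^2}{4P_G(u)+2V(u)}\ge\frac{\rho V(u)}6$$

to the sum in the lemma. Summing with (4) gives $D(G')n^{-p-O(\delta)}$. Choose $\delta$ small enough. ∎

**Theorem 1** *If $\alpha<\infty$, then for every $\epsilon>0$, FIT identifies a random environment w.h.p. in at most $n^{\alpha+\epsilon}$ steps.*

*Proof.* Use Lemma 4 with $\epsilon/3$ and take $N=\lceil n^{\alpha+2\epsilon/3}\rceil$. By Markov's inequality, a competitor with $D(G')=D$ has likelihood at least that of $G$ with probability at most

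$$\Bigl(\sum_o\sqrt{P_G(o)P_{G'}(o)}\Bigr)^N\le\exp(-Dn^{\epsilon/3}/2).$$

Multiply by $(ln^{k+1})^D$ and sum over $D\ge1$. ∎

**Theorem 2** *For all $\psi,\phi$ satisfying our assumptions, COUNT identifies a random environment w.h.p. in polynomial time.*

*Proof.* Take $j=\lceil2\log_ln\rceil$ and apply Lemma 3 with all steps clean and $\delta=\frac12$. A second path with the word of a successful trial would differ from it at all times and have weight $l^j\ge n^2$. This contradicts (1) with $t_0=0$. So step 3 finds every good state, and step 4 finds every $(R+1)$-signature. These determine $G$ by Lemma 2.

Word probabilities are multiples of $1/(nk^{j+d})$, and inversion magnifies errors by at most $\kappa^{j+d}$. Since $j+d=O(\ln n)$, polynomially many samples and operations suffice for steps 1 and 2. ∎

### 5.2 Limits on Adaptive Exploration

#### 5.2.1 Structural and Interaction Properties

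Assume $\alpha>1$ and fix $1<p<\min(\alpha,2)$. Then $\lambda=\lambda(p)<1$. Let $W_o(x,x')$ be the total weight of the paths from $x$ to $x'$. These matrices multiply when records are concatenated.

For a deterministic strategy, let $\bar{\mathbb E}$ denote expectation when its observations are independent and uniform. For every start state and every strategy, induction on $t$ gives

$$\bar{\mathbb E}\sum_{|\gamma|=t}w(\gamma)^p=\lambda^t.\tag{5}$$

The next two lemmas say that weight spreads nearly evenly over the states, even if the strategy is chosen with full knowledge of the environment.

**Lemma 5** *There is $K_0$ such that, for each $K$, w.h.p. the following holds for all states $x$, all strategies and all lengths between $K_0\ln n$ and $K\ln n$:*

$$\bar{\mathbb E}\sum_{x'}W_o(x,x')^p\le n^{1-p+o(1)}.$$

*Proof.* For a random scalar or vector $v$, write $[v]=(\bar{\mathbb E}\|v\|_p^p)^{1/p}$. This is a norm.

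*Total weight.* Let $Z_t$ be the total weight of paths of length $t$ from $x$. Suppose $x$ has a forward tree of depth $t\le m_0$, and fix the record. Given the earlier labels, $Z_t-Z_{t-1}$ is a sum of independent centered terms, one for each label at depth $t$. By Hoeffding's inequality,

$$|Z_t-Z_{t-1}|\le\ln n\,\Bigl(\sum_{|\gamma|=t-1}w(\gamma)^2\Bigr)^{1/2}$$

except with probability $e^{-\Omega(\ln^2n)}$. So w.h.p. this holds for all such $x$, $t$ and records. Since $p\le2$, (5) gives $[Z_t]\le1+\ln n\sum_i\lambda^{i/p}=O(\ln n)$ for every strategy.

For general $x$, at most one path stays on the spine, and at most $k$ initial segments first leave it at each step. Each such segment continues in a tree. Hence $[Z_t]=O(m_0\ln n)\le\ln^2n$ for $t\le m_0$. Applying this conditionally to successive blocks, with Minkowski's inequality, yields

$$[Z_t]\le(\ln n)^{2\lceil t/m_0\rceil}=n^{o(1)}\qquad(t\le K\ln n).\tag{6}$$

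*Small supports.* Put $n_0=ne^{-cm_0}k^{-m_0-1}$, and let the row vector $v\ge0$ be supported on at most $n_0$ states. Consider the edges on paths of length $m_0$ from its support. By Lemma 1(c), any $f$ of them touch at least $f/(1+\frac1{2m_0})$ states.

By the fractional form of Hall's theorem and the integrality of the bipartite matching polytope, there is a random partial assignment of edges to endpoints with two properties. Each state owns at most one edge, and each edge is unowned with probability at most $\frac1{2m_0}$. So each path of length $m_0$ is wholly owned with probability at least $\frac12$.

Call an owned edge *up* if its tail owns it, and *down* otherwise. A down edge cannot be followed by an up edge. An owned path therefore consists of $i$ up edges followed by $m_0-i$ down edges. Let $U_i$ and $D_i$ be the weight matrices of these two parts.

Let $p'=p/(p-1)$. Paths ending at a state $z$ have distinct action sequences, so Hölder's inequality gives

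$$(vU_i)(z)^p\le\|\psi\|_{p'}^{pi}\sum_\gamma v(x_\gamma)^pL(\gamma)^p .$$

Here $\gamma$ ranges over up paths ending at $z$, $x_\gamma$ is its start, and $L(\gamma)$ is the product of its label factors. Each state starts at most one up path of length $i$. Also $\|\psi\|_{p'}\le\|\psi\|_p$, and $\bar{\mathbb E}L(\gamma)^p=(l^{p-1}\sum\phi^p)^i$ for every strategy. Thus $[vU_i]^p\le\lambda^i\|v\|_p^p$.

Each state ends at most one down path of a given length, so (5) gives $[vU_iD_i]^p\le\lambda^{m_0-i}[vU_i]^p$. Summing over $i$ and averaging over assignments,

$$[vW_o]\le2(m_0+1)\lambda^{m_0/p}\|v\|_p\le\lambda^{m_0/(2p)}\|v\|_p$$

for records of length $m_0$.

*Iteration.* An arbitrary $v\ge0$ has at most $n_0$ entries above $\|v\|_1/n_0$. The remaining entries have $p$-norm at most $n_0^{1/p-1}\|v\|_1$, and one step increases a $p$-norm by a factor at most $l$. Therefore

$$[vW_o]\le\lambda^{m_0/(2p)}\|v\|_p+n^{1/p-1+o(1)}\|v\|_1 .$$

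Iterate this conditionally, using (6). A final incomplete block costs at most $l^{m_0}=n^{o(1)}$. At length $t$ we obtain $[W_o(x,\cdot)]\le n^{o(1)}(\lambda^{t/(2p)}+n^{1/p-1})$. Take $K_0=2p/\ln(1/\lambda)$. ∎

**Lemma 6** *There is $K_1$ such that, for all $K,\delta>0$, w.h.p.*

$$W_o(x,x')\ge n^{-1-\delta}$$

*for all $x,x'$ and all records of length between $K_1\ln n$ and $K\ln n$.*

*Proof.* Put $a=H-C>0$ and let $\beta$ be small. Consider a full $k$-ary tree of depth $s$ with fresh random labels, and any fixed record. The expected total weight of the paths whose weights lie in a set $A$ equals $\Pr(e^{S[1,s]}\in A)$.

Call a path *sound* if its weight lies between $e^{-(a+\beta)s}$ and $e^{-(a-\beta)s}$. For a large constant $s$, the law of large numbers shows that the expected number of sound paths is at least $\frac12e^{(a-\beta)s}\ge4\mu$, where $\mu=\lceil e^{(a-2\beta)s}\rceil$.

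Fix a record and a state with a forward tree of depth $\lceil2\log_k\ln n\rceil$. Its leaves form generation zero. Below each state of the current generation, expose a tree of depth $s$, abandoning it at any collision. The ends of sound paths in completed trees are candidates for the next generation.

While $o(n)$ states have been seen, each state yields at least $3\mu$ candidates in conditional expectation, and never more than $k^s$. By Azuma's inequality, a generation of size $N\ge\ln^2n$ yields at least $\mu N$ candidates except with probability $e^{-\Omega(\ln^2n)}$. Keep exactly that many, and stop at the first generation $i$ with $\mu^i\ge n^{1-\beta}$. This takes $O(\ln n)$ steps, so a union bound covers all records and starts. One extra initial step covers the states without a tree.

Generation $i$ has at least $\mu^i$ states, each reached with weight at least $n^{-o(1)}e^{-(a+\beta)si}$. We have thus found a length $t_1$, between $(1-\beta)\log_kn$ and $(1+o(1))\ln n/(a-2\beta)$, with these properties:

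- up to length $t_1$, every row sum of $W_o$ is at least $n^{-O(\beta)}$;
- at length $t_1$, every row has at least $n^{1-\beta}$ entries of size at least $n^{-1-O(\beta)}$.

The same argument for the inverse permutations applies to columns. Attaching label factors to tails instead of heads changes a weight only by bounded factors at its two ends.

For sets $A,A'$ of size at least $n^{1-\beta}$, Lemma 1(a) gives $\mathbf1_A^\top\Pi^i\mathbf1_{A'}\ge|A||A'|/(2n)$ with $i=h\lceil\log_2(2n^\beta)\rceil$. Each one-step weight matrix dominates a constant multiple of $\Pi$. So at length $2t_1+i\le(3/a)\ln n$, every entry of $W_o$ is at least $n^{-1-O(\beta)}$.

For a longer record, cut the excess initial part into $O(K)$ pieces of length at most $t_1$ and use the bound on row sums. Take $K_1=3/a$ and $\beta$ small. ∎

#### 5.2.2 Analysis

Fix a small $\delta$, and put $M=\lceil\max(K_0,K_1)\ln n\rceil$ and $\eta=n^{-\delta}/2$. Call an environment *typical* if it satisfies Lemmas 5 and 6 at lengths from $M$ to $2M$. Fix a deterministic strategy taking $T\le n^2$ steps, and divide its run into blocks of length $M$, padding the last.

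For the analysis, *flag* a block with record $o$ and end states $x,x'$ with probability $\eta/(nW_o(x,x'))\le\frac12$. The weight matrix of a flagged block has all entries $\eta/n$. That of an unflagged block has entries

$$A_o(x,x')=W_o(x,x')-\eta/n\ge\max\{\eta/n,\ W_o(x,x')/2\}.$$

Blocks are thus flagged independently with probability $\eta$, and a flagged block leaves the agent in a uniform state.

An *episode* is a run of blocks ending at the next flag or at time $T$. The *history* consists of the records and flags. Let $\pi_t(q)$ be the probability that $X_t=q$, given the history through the episode containing $t$.

**Lemma 7** *In a typical environment, $\mathbb E\sum_q\pi_t(q)^2\le n^{1-p+O(\delta)}$ for every $t$.*

*Proof.* Consider the block containing $t$ and its two neighbors. At either end of the run we may add a dummy block with fixed commands, since this preserves the uniform distribution. Condition on everything before the three blocks, including their initial state $x$.

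Let $o$, $f$ and $x'$ be their record, flags and final state. Let $W'$ and $W''$ be the weight matrices before and after time $t$. Each covers between $M$ and $2M$ steps, and

$$\Pr(o,f,x',X_t=q)\le l^{-3M}W'(x,q)W''(q,x'),\qquad \Pr(o,f,x')\ge l^{-3M}\eta^3/n .$$

There are eight values of $f$. Applying Lemma 5 to $W''$ conditionally, and then to $W'$, gives

$$\mathbb E\sum_q\Pr(X_t=q\mid o,f,x')^p\le8\Bigl(\frac n{\eta^3}\Bigr)^{p-1}\bar{\mathbb E}\sum_{q,x'}W'(x,q)^pW''(q,x')^p\le n^{1-p+O(\delta)}.$$

Squares of probabilities are at most their $p$th powers. Given all this information, the rest of the history is independent of $X_t$. Jensen's inequality finishes the proof. ∎

For an episode, put $N_q=\sum_t\pi_t(q)$, summing over its steps. Define

$$u_q(G)=\mathbb E\sum_{\text{episodes}}\min(1,2N_q)^2 .$$

The expected number of episodes longer than $\ln^2n/\eta$ blocks is $O(Te^{-\ln^2n})$. For the others, Cauchy–Schwarz and Lemma 7 apply, giving

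$$\sum_qu_q(G)\le Tn^{1-p+O(\delta)}+o(1).\tag{7}$$

**Lemma 8** *If typical environments $G,G'$ differ only in the label of $q$, their histories are at total variation distance $O\bigl(\sqrt{u_q(G)+u_q(G')}\bigr)$.*

*Proof.* Fix the earlier episodes. A next episode with $r$ unflagged blocks has probability $P=c_0\mathbf1^\top A_1\cdots A_r\mathbf1$ in $G$. Its probability $P'$ in $G'$ has the same form, with the same factor $c_0$.

Let $V_i$ be the part of $W_i$ due to paths that step onto $q$. Entrywise, $A'_i\ge\max(A_i-V_i,0)$. Telescoping gives

$$P-P'\le c_0\sum_i\mathbf1^\top A_1\cdots A_{i-1}V_iA_{i+1}\cdots A_r\mathbf1 .$$

Given its record and end states, block $i$ visits $q$ with probability $V_i(x,x')/W_i(x,x')$, whatever its flag. Since $W_i\le2A_i$, the right side is at most $2N_qP$. Exchanging $G$ and $G'$, we conclude that

$$\bigl(\sqrt P-\sqrt{P'}\bigr)^2\le P\min(1,2N_q)^2+P'\min(1,2N'_q)^2.\tag{8}$$

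Stop the history after the first episode at which its likelihood ratio leaves $[\frac12,2]$. The squared Hellinger distance between the stopped histories is a sum over unstopped prefixes. Each term is the geometric mean of the two probabilities of the prefix, times the squared Hellinger distance for the next episode. That geometric mean is at most $\sqrt2$ times either probability. By (8), the sum is at most $\sqrt2(u_q(G)+u_q(G'))$.

This bounds the variation distance of the stopped histories as required. On the stopping event the two probabilities differ by at least half the larger. So stopping has probability at most four times that distance under either law, and the bound extends to the full histories. ∎

**Theorem 3** *There are $\epsilon_0,c_1>0$ such that the following holds for all $\psi,\phi$ satisfying our assumptions and every $\epsilon>0$. An agent taking at most*

$$\max\{c_1n\ln n,\ n^{\min(\alpha,2)-\epsilon}\}$$

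*steps in a random environment returns an environment within $\epsilon_0n$ of it with probability $o(1)$. The agent may be adaptive and computationally unbounded.*

*Proof.* By fixing its coins we may assume the agent is deterministic. It has at most $l^T$ possible outputs. Each is within $\epsilon_0n$ of at most $n!(ln^{k+1})^{\epsilon_0n}$ of the $(n!)^kl^n$ environments. This proves the bound $c_1n\ln n$, and hence the theorem when $\alpha=1$.

For $\alpha>1$, choose $p>\min(\alpha,2)-\epsilon/2$ and $\delta$ small. Then (7) is $o(n)$. Choose the graph, a state $q$, and the labels of the other states at random. By Markov's inequality, w.h.p. all $l$ choices of $\ell(q)$ give typical environments with $u_q=o(1)$. By Lemma 8, their records are then within $o(1)$ in variation.

Write $O$ for the whole record. Since the labels are independent and $l$ is fixed, the mutual information satisfies

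$$I(\ell;O\mid\text{graph})\le\sum_qI(\ell(q);O\mid\text{graph, other labels})=o(n).$$

Finally, fix an expanding graph and an output, and count the labelings for which that output is within $\epsilon_0n$. Choose the exceptional states and delete their outgoing edges. By expansion, one connected component contains all but $O(\epsilon_0n)$ states. On it, the bijection is determined by a single value. The labeling is therefore determined by the exceptional set, that value, and $O(\epsilon_0n)$ further labels. For small $\epsilon_0$ there are at most $l^{n/2}$ possibilities. Fano's inequality bounds the probability of success by $o(1)$. ∎

Together, Theorems 1 and 3 show that the optimal exponent is exactly $\alpha$ whenever $\alpha\le2$.

### 5.3 Approximate Identification Below Capacity

When $H<C$, an approximate model can be learned within a constant factor of the first bound in Theorem 3.

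#### 5.3.1 Structural Properties

**Lemma 9** *For every $\epsilon>0$ there is $\sigma>0$ such that w.h.p. $G$ has the following property. If $m\ge\ln n/\sigma$, and at least $k^m$ paths of length $m$ in an environment $G'$ have words within Hamming distance $\sigma m$ of words of $G$, then $G'$ is within $\epsilon n$ of $G$.*

*Proof.* In this proof, "small" and $\approx$ refer to errors that tend to zero with $\sigma$. Distributions are compared in total variation.

Choose one of the given paths uniformly, with actions $b'_t$, and pair it with a nearby path of $G$, with actions $b_t$. Let $Y_t=(X'_t,X_t)$ be the pair of states. Let $J$ list $Y_0$, $Y_m$ and all differences $b_t-b'_t$. Its entropy is a small multiple of $m$. So the actions $b'_t$ have nearly full entropy $m\ln k$ given $J$.

Now $J$ and the actions before step $t$ determine $Y_{t-1}$, while $J$ and the actions after step $t$ determine $Y_t$. Choose $t$ uniformly and let $\mu$ be the law of $Y_t$. The chain rule in both directions and Pinsker's inequality show that $(Y_{t-1},b'_t)$ and $(Y_t,b'_t)$ each have law $\approx\mu\times\text{uniform}$. Since $b_t=b'_t$ with probability at least $1-\sigma$, we get $\mu b\approx\mu$ for every action $b$. The two labels agree under $\mu$ with probability at least $1-\sigma$.

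Draw $X'$ from its marginal, then draw two conditionally independent partners in $G$, and call their joint law $\nu$. The map $\mu\mapsto\nu$ is 3-Lipschitz and commutes with actions. So $\nu b\approx\nu$.

Applying expansion on pairs to the level sets of $\nu$ shows that, off the diagonal, $\nu$ is close to a constant in the 1-norm. The two labels agree under $\nu$ with probability at least $1-2\sigma$. But w.h.p. at least a third of all pairs in $G$ have different labels. Hence the mass off the diagonal is small.

It follows that $X=f(X')$ with probability near one, where $f$ selects the most likely partner. The law of $X$ is almost invariant, so by expansion it is almost uniform. Thus $f$ takes nearly all $n$ values, and can be changed on a small fraction of states into a bijection. The law $\mu$ is close to uniform on the graph of this bijection. By the two properties of $\mu$, it preserves all but a small fraction of the transitions and labels. ∎

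#### 5.3.2 Algorithm and Analysis

The algorithm is FIT with $N=O(n)$.

**Lemma 10** *Let $H<C$ and $\sigma>0$. There are $\delta>0$ and $m=O(\ln n)$ such that w.h.p. every $G'$ with $\sum_o\sqrt{P_G(o)P_{G'}(o)}\ge n^{-\delta}$ satisfies the hypothesis of Lemma 9.*

*Proof.* Choose an integer $\tau$ with $(\tau-1)(C-H)>\ln k$. Let $m\ge\ln n/\sigma$ be a multiple of $\tau$, and let $I_1,\dots,I_\tau$ be the residue classes of times. Put $\theta_0=\psi(0)\phi(0)$, and let $\zeta>0$ be its excess over the next largest product $\psi(e)\phi(e')$.

For each $i$, list the paths of $G$ having posterior probability at least $n^{-2}$ given the record outside $I_i$. *Accept* the record if some path is on every list and its word agrees with the record on at least a fraction $\theta_0-\sigma\zeta/2$ of every class.

Suppose the record comes from a path of $G'$ whose word is more than $\sigma m$ from every word of $G$. For acceptance, some listed path must pass the agreement test on a class where it differs from the true word at more than a fraction $\sigma$ of the places. The list for that class has at most $n^2$ members and is independent of the errors in the class. By Hoeffding's inequality, acceptance has probability at most

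$$\tau n^2\exp\bigl(-\sigma^2\zeta^2m/(2\tau)\bigr).$$

Choose $m=O(\ln n)$ to make this at most $1/n$.

Suppose instead that the record comes from $G$. Ignoring $I_i$ amounts to making its steps blank. The sums $S$ still have positive drift, so by Hoeffding's inequality the errors are $\beta$-steady with probability $1-n^{-\Omega(1)}$. Apply Lemma 3(i) with $\frac14$ in place of its $\delta$. With $t_0=t=m$, (1) puts the true path on list $i$. That path also passes the agreement tests with probability $1-n^{-\Omega(1)}$. By Markov's inequality there is $c_2\in(0,1)$ such that w.h.p. $P_G(\text{reject})\le n^{-c_2}$.

Take $\delta=c_2/3$. By Cauchy–Schwarz,

$$n^{-\delta}\le\sqrt{P_G(\text{reject})}+\sqrt{P_{G'}(\text{accept})},$$

so $P_{G'}(\text{accept})\ge2/n$. At least a fraction $1/n$ of the $nk^m$ paths of $G'$ must therefore have words within $\sigma m$ of words of $G$. ∎

**Theorem 4** *If $H<C$, then for every $\epsilon>0$, FIT w.h.p. returns an environment within $\epsilon n$ of a random environment after $O(n\ln n)$ steps.*

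*Proof.* Take $\sigma$ from Lemma 9, $m$ and $\delta$ from Lemma 10, and $N=\lceil(k+1)n/\delta\rceil$. An environment not within $\epsilon n$ of $G$ has likelihood at least that of $G$ with probability at most $n^{-\delta N}$. There are at most $n^{kn}l^n$ environments. ∎

## 6 A Numerical Illustration

Take two actions and two labels, and let each action and each observation be correct with probability $\theta$. Then $\lambda(p)=2^{p-1}(\theta^p+(1-\theta)^p)^2$. The theorems give the following values, with $\theta$ rounded to three places.

| Reliability $\theta$ | Steps for exact identification |
|---|---|
| $0.890$ and above | $n^{1+o(1)}$ |
| $0.849$ | $n^{3/2+o(1)}$ |
| $0.822$ | $n^{2+o(1)}$ |
| between $0.5$ and $0.822$ | polynomial, and at least $n^{2-o(1)}$ |

Table 1: The cost of identification in the binary case

## 7 Discussion and Open Problems

The lower bound $n^{\min(\alpha,2)-o(1)}$ for $\alpha>1$ holds even if the agent is given the graph and must learn only the labels. The upper bound needs neither the graph nor any steering. For $1<\alpha\le2$, then, these two advantages leave the exponent unchanged.

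Several questions remain.

- What is the optimal exponent when $\alpha>2$? We have shown only that it is finite and lies between 2 and $\alpha$.
- Can the number of steps in Theorem 1 be attained with polynomial computation, or without knowing the noise?
- What happens when every action has an inverse among the actions? The agent can then try to retrace its steps, and our lower bound does not apply.

## 8 Conclusions

Almost every permutation environment can be identified in polynomial time despite errors in both movement and observation, with no source of ground truth. While the Shannon entropies of the two errors sum to at most $\ln l$, the necessary exploration is nearly linear. Beyond that point its exponent rises continuously. Up to the value two, the exponent is exactly the order at which their Rényi entropies sum to $\ln l$.

## References

[Basye *et al.*, 1995] K. Basye, T. Dean, and L. P. Kaelbling. Learning dynamics: System identification for perceptually challenged agents. *Artificial Intelligence*, 72:139–171, 1995.

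[Bordenave and Collins, 2019] C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190:811–875, 2019. Theorem numbers follow arXiv:1801.00876.

[Cheng, 2026] Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.

[Dean *et al.*, 1995] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18:81–108, 1995.

[Freund *et al.*, 1997] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation*, 138:23–48, 1997.

[Gerbino *et al.*, 2025] F. Gerbino, G. Giachetti, P. Le Doussal, and A. De Luca. Measurement-induced phase transition in state estimation of chaotic systems and the directed polymer. arXiv:2501.00547, 2025.

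[Haagerup, 1979] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Inventiones Mathematicae*, 50:279–293, 1979.

[Hsu *et al.*, 2012] D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78:1460–1480, 2012.

[Kahane and Peyrière, 1976] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics*, 22:131–145, 1976.

[Kim and Lamacraft, 2024] S. W. P. Kim and A. Lamacraft. The planted directed polymer: Inferring a random walk from noisy images. arXiv:2404.07263, 2024.

[Kun and Thom, 2019] G. Kun and A. Thom. Inapproximability of actions and Kazhdan's property (T). arXiv:1901.03963, 2019.

[Lázaro-Gredilla *et al.*, 2023] M. Lázaro-Gredilla, I. Deshpande, S. Swaminathan, M. Dave, and D. George. Fast exploration and learning of latent graphs with aliased observations. arXiv:2303.07397, 2023.

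[Liu *et al.*, 2022] Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? In *Conference on Learning Theory*, 2022.

[Nummelin, 1978] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

[Rivest and Schapire, 1994] R. Rivest and R. Schapire. Diversity-based inference of finite automata. *Journal of the ACM*, 41:555–589, 1994.

[Ron and Rubinfeld, 1997] D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27:69–96, 1997.

[Sharan *et al.*, 2017] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Learning overcomplete HMMs. In *Advances in Neural Information Processing Systems*, 2017.

[Trakhtenbrot and Barzdin, 1973] B. Trakhtenbrot and Ya. Barzdin. *Finite Automata: Behavior and Synthesis.* North-Holland, 1973.
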